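# Swap Regret without the Factor √N in Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary can force swap regret $\Omega(\sqrt{TN\log N})$ on a player who chooses among $N$ actions for $T$ time steps. This paper asks whether a fixed game can do the same: is there a game in which every sequence of pure action profiles leaves some player with that much regret? For games with more players than time steps, the adversarial rate has remained the best known upper bound at long horizons. We show that every $n$-player game has a sequence of $T$ profiles along which all players have swap regret at most $\sqrt{2T\log(enN)}+\tilde O(N^{3/2}T^{1/4})$. A lower bound shows that the leading term is optimal, including its constant. It follows that the factor $N$ can be removed from the $\varepsilon^{-2}$ term in the support bound of Babichenko, Barman and Peretz for $\varepsilon$-correlated equilibria. The proof uses a Gaussian coupling whose error in each direction does not depend on the dimension.

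## 1 Introduction

Swap regret measures how much a player could have saved by replacing each of her actions $i\in[N]$ with another action $F(i)$. Blum and Mansour [5] gave an algorithm with swap regret $O(\sqrt{TN\log N})$, and Ito [14] proved a matching lower bound, for a range of horizons, against an adaptive adversary. These bounds matter for games because the empirical distribution of play is an $\varepsilon$-correlated equilibrium exactly when every player has swap regret at most $\varepsilon T$.

Ito's proof takes a union bound over all $N^T$ action sequences, so its main estimate holds even for a player who knows the future. This suggests that the adversary might be replaced by the other players of a fixed game. To study this, let $\mathcal R(n,N,T)$ be the smallest number such that every game with $n$ players, $N$ actions each and losses in $[0,1]$ has a sequence of $T$ pure profiles with all swap regrets at most $\mathcal R(n,N,T)$. The sequence may be chosen with full knowledge of the game. Hence no dynamics, however coordinated, can guarantee less for the actions it actually plays.

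With few players, $\mathcal R$ stops growing in $T$. Some exact correlated equilibrium is supported on at most $nN^2$ profiles [11], and its probabilities can be rounded. This helps only when $T>nN^2$. With many players and $T\gg N^2$, the best bound we know of is $O(\sqrt{T(N\log N+\log n)})$, obtained by sampling from an equilibrium [3]. For $\log n\le N\log N$, this is the adversarial rate. We ask whether sufficiently many players can force it.

**Table 1:** Bounds for $\mathcal R(n,N,T)$.

| | Upper bound | Lower bound |
|---|---|---|
| Earlier work | $O(\sqrt{T(N\log N+\log n)})$ and $\tilde O(T^{3/4})$ [3] | $\Omega(T)$ for $T<\frac14\log n$ [2] |
| This paper | $\sqrt{2T\log(enN)}+\tilde O(N^{3/2}T^{1/4})$ (**Theorem 1**) | $(1-o(1))\sqrt{2T\log n}$ for $\log n\ll T\le n^{o(1)}$ (**Theorem 2**) |

### Our contribution

Our main result gives a negative answer at long horizons. Throughout, logarithms are natural, $\tilde O$ hides powers of $\log(nNT)$, and $C$ denotes an absolute constant that may change between occurrences.

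**Theorem 1.** *For all $n\ge1$, $N\ge2$ and $T\ge1$,*
$$\mathcal R(n,N,T)\le\sqrt{2T\log(enN)}+C\,N^{3/2}\,T^{1/4}\log^3(nNT).$$

Section 4 contains the proof. The first term is essentially the bound $\sqrt{2T\log(nN)}$ that sampling gives for *external* regret [3]. Solving for $T$ yields the following.

**Corollary 1.** *For $\varepsilon\in(0,1]$, every $n$-player $N$-action game has an $\varepsilon$-correlated equilibrium that is uniform on a multiset of*
$$O\!\left(\frac{\log(nN)}{\varepsilon^2}+\frac{N^2\log^4(nN/\varepsilon)}{\varepsilon^{4/3}}\right)$$
*profiles.*

The corresponding bounds in [3] are $O((N\log N+\log n)/\varepsilon^2)$ and $O(\log N\log(nN/\varepsilon)/\varepsilon^4)$.

To see what Theorem 1 requires, suppose that each player mixes uniformly in a Nash equilibrium. Under independent sampling, the regret for replacing $i$ by $j$ can fluctuate by $\sqrt{T/N}$, and summing over $i$ gives $\sqrt{TN}$. We must reduce each fluctuation to about $\sqrt T/N$. There are $nN^2$ of them, possibly far more than $T$, and changing one player's action can alter everyone's losses.

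The proof has three steps.

1. We split the regret vector of a random equilibrium profile into two parts. One has coordinates bounded by the equilibrium probabilities, which are $1/N$ in the example. The other is a conditional mean of a Gaussian vector.
2. We couple a sum of $T$ independent copies of the second part with a Gaussian vector, with error $\tilde O(\sqrt N\,T^{1/4})$ in each direction.
3. We divide the time steps into groups and choose the Gaussian vectors of the groups to sum to zero. Only the first part and the coupling errors remain.

Our second result shows that the leading term cannot be improved.

**Theorem 2.** *Suppose that $N\ge2$, $0<\lambda\le\sqrt T$ and $n\ge200\,T\log(2T)\,e^{\lambda^2/2+8\lambda}$. Then $\mathcal R(n,N,T)\ge T\tanh(\lambda/\sqrt T)$.*

We prove it in Section 5, together with the following consequence of the two theorems.

**Corollary 2.** *Let $n\to\infty$, with $N\ge2$ and $T$ depending on $n$.*

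*(a) If $N^6\log^{10}n\le T\le n^{1-\delta}$ for a fixed $\delta>0$, then $\mathcal R(n,N,T)=\Theta(\sqrt{T\log n})$.*

*(b) If $N^6\log^{10}n=o(T)$ and $T=n^{o(1)}$, then $\mathcal R(n,N,T)=(1+o(1))\sqrt{2T\log n}$.*

For example, if $T=N^7$ and $n=N^8$, the correct order is $\sqrt{T\log N}$. This is smaller than the earlier bounds by a factor of $\sqrt N$.

*Remark.* For $n$ polynomial in $N$, and ignoring logarithms, Theorem 1 improves on sampling once $T\gg N^4$ and is tight for $N^6\ll T\ll n$. We do not determine $\mathcal R$ at shorter horizons. Theorem 1 is an existence result, and its proof does not give an efficient algorithm.

## 2 Related Work

Dagan et al. [8] and Peng and Rubinstein [16] obtained average swap regret $\varepsilon$ in a number of steps polylogarithmic in $N$, for fixed $\varepsilon$. In self-play, Anagnostides et al. [1] obtained swap regret polylogarithmic in $T$ and polynomial in $n$ and $N$. These guarantees concern mixed strategies. We count the regret of pure actions, as the lower bound in [14] does.

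The closest work concerns simple approximate equilibria. Babichenko, Barman and Peretz [3] proved the earlier upper bounds in Table 1. Arieli and Babichenko [2] used a parity game to show that support $\Omega(\log n)$ can be necessary at constant accuracy. Theorem 2 uses their game with randomly chosen players, analyzed by a union bound over sequences as in [14]. Soleymani et al. [19] proved support lower bounds using random two-player zero-sum games. Discrepancy methods can improve on sampling, but the general $\ell_\infty$ bound of Reis and Rothvoss [18] changes only a logarithm when the dimension exceeds $T$.

Several ingredients of our proof come from probability theory. The comparison in Lemma 4 follows the idea of Maurer's vector-contraction inequality [15]. Entropic couplings with log-concave conditional laws, as in Lemma 1, appear in the work of Hua, Song and Tudose [13]. Lemma 2 combines the martingale embeddings of Eldan, Mikulincer and Zhai [9] with Zhai's method of absorbing summands into a Gaussian [21]. The bounds for bounded summands in these two papers need $T$ larger than the dimension. Bounds without this restriction are known for log-concave summands [9; 10], whereas our summands are discrete. The final cancellation is a form of antithetic sampling [12].

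## 3 Problem Statement

A game consists of loss functions $c_m:[N]^n\to[0,1]$ for the players $m\in[n]$. Given profiles $a^1,\dots,a^T\in[N]^n$, the swap regret of player $m$ is the maximum over $F:[N]\to[N]$ of
$$R_m^T(F)=\sum_{t=1}^T\big(c_m(a^t)-c_m(F(a^t_m),a^t_{-m})\big).$$
Let $d=nN^2$. Define the *regret vector* $v(a)\in\mathbb R^d$ and the function $\Phi:\mathbb R^d\to\mathbb R$ by
$$v_{mij}(a)=\mathbf 1[a_m=i]\,\big(c_m(a)-c_m(j,a_{-m})\big),\qquad \Phi(z)=\max_{m\in[n]}\sum_{i=1}^N\max_{j\in[N]}z_{mij}.$$
The largest swap regret among the players is $\Phi(\sum_tv(a^t))$. Therefore
$$\mathcal R(n,N,T)=\sup_{c_1,\dots,c_n}\ \min_{a^1,\dots,a^T}\ \Phi\Big(\sum_{t=1}^Tv(a^t)\Big).$$
The function $\Phi$ is subadditive, and $\Phi(z)\le N\max_{m,i,j}z_{mij}$.

We write $|z|$ for the Euclidean norm and $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$ for a random variable or vector $Y$. The symbol $\preceq$ denotes the positive semidefinite order.

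## 4 Proof for Upper Bound

Fix a game and a mixed Nash equilibrium, in which player $m$ chooses action $i$ with probability $x_{mi}$. Let $P$ be the resulting product distribution and $\Omega$ its support. Besides the independence of the actions under $P$, we use only
$$|v_{mij}(a)|\le\mathbf 1[a_m=i],\qquad \mathbf E_{a\sim P}[v_{mij}(a)]\le0. \tag{1}$$
The published results that we use are stated as Facts 1–5 in Appendix A.1.

### 4.1 Decomposition of the regret vector

Consider a pair $(a,G)$ with $a\in\Omega$ and $G\sim\mathcal N(0,I_d)$. We call it a *log-concave pair* if $g\mapsto\mathrm{Prob}[a=\omega\mid G=g]$ is positive and log-concave for every $\omega\in\Omega$. For such a pair, we write
$$X(\omega)=\mathbf E[G\mid a=\omega].$$

**Lemma 1.** *There is a log-concave pair $(a,G)$ with $a\sim P$ such that, for all $\omega\in\Omega$,*
$$v(\omega)=r(\omega)+2\sqrt N\,X(\omega),\qquad\text{where } |r_{mij}(\omega)|\le x_{mi}\ \text{ for all } m,i,j. \tag{2}$$

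The proof is in Appendix A.2. Since $\mathbf E X(a)=0$, (1) implies that every coordinate of $r(a)$ has nonpositive mean.

### 4.2 Gaussian coupling and cancellation

The next lemma lets us cancel the second part of (2). Its bound does not involve $d$.

**Lemma 2.** *Let $(a,G)$ be a log-concave pair and $L$ a positive integer. One can define independent copies $a^1,\dots,a^{L^2}$ of $a$ and a centered Gaussian vector $W$ on a common probability space so that, for every unit vector $w$ and every $p\ge2+\log L$,*
$$\Big\|\Big\langle w,\ \sum_{t=1}^{L^2}X(a^t)-W\Big\rangle\Big\|_p\le Cp^2\sqrt L.$$
*The covariance of $W$ is nonsingular.*

*Proof of Theorem 1.* Set
$$q=\lceil\log(nN)\rceil+1,\qquad \kappa=\frac q{q-1},\qquad L=\lfloor\sqrt{T/q}\rfloor,\qquad p=2+\log(dT).$$
Both $p$ and $q$ are $O(\log(nNT))$. Swap regret is at most $T$, so we may assume $T\ge q$. Divide the time steps into $q$ groups of size $L^2$ and $T'$ remaining steps. Then $T'\le q(2L+1)\le3\sqrt{qT}$.

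Apply Lemma 2 to the pair from Lemma 1, and let $\Sigma$ be the covariance of $W$. Take independent $\zeta_1,\dots,\zeta_q\sim\mathcal N(0,I_d)$ with average $\bar\zeta$, and put $Z_k=\sqrt\kappa\,(\zeta_k-\bar\zeta)$. Each $Z_k$ is standard Gaussian, $\sum_kZ_k=0$, and the joint covariance of $(Z_1,\dots,Z_q)$ is $\preceq\kappa I$.

Given these vectors, draw the groups independently. For group $k$, use the conditional law of $(a^1,\dots,a^{L^2})$ given $W=\Sigma^{1/2}Z_k$. Each group on its own then consists of independent samples from $P$. Fill the remaining steps with fresh samples from $P$.

By (2), we have $\sum_tv(a^t)=S_1+2\sqrt N\,S_2+S_3$. Here $S_1$ and $S_2$ are the sums of $r(a^t)$ and $X(a^t)$ over all groups, and $S_3$ is the sum of $v(a^t)$ over the remaining steps. We bound the three terms in turn.

*The term $S_1$.* Coordinates with $x_{mi}=0$ vanish. For the others, put $Y_{mij}=(S_1)_{mij}/x_{mi}$, and let $Y^k_{mij}$ be the contribution of group $k$. This contribution is a sum of $L^2$ independent variables in $[-1,1]$ with nonpositive means. For $\eta>0$, apply the Gaussian Hölder inequality (Fact 2) to the functions $\mathbf E[\exp(\eta Y^k_{mij})\mid Z_k]$. Together with Jensen's inequality and Hoeffding's lemma, it gives
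$$\mathbf E\,e^{\eta Y_{mij}}\le\prod_{k=1}^q\big(\mathbf E\,e^{\kappa\eta Y^k_{mij}}\big)^{1/\kappa}\le e^{\kappa\eta^2T/2}.$$
Since $\sum_ix_{mi}=1$, convexity gives
$$e^{\eta\Phi(S_1)}\le\sum_m\exp\Big(\eta\sum_ix_{mi}\max_jY_{mij}\Big)\le\sum_{m,i,j}x_{mi}\,e^{\eta Y_{mij}}.$$
Hence $\mathbf E\,\Phi(S_1)\le\log(nN)/\eta+\kappa\eta T/2$. Optimizing $\eta$ and using $\kappa\le1+1/\log(nN)$, we obtain
$$\mathbf E\,\Phi(S_1)\le\sqrt{2\kappa T\log(nN)}\le\sqrt{2T\log(enN)}. \tag{3}$$

*The term $S_2$.* Because $\sum_k\Sigma^{1/2}Z_k=0$, the vector $S_2$ is the sum of the $q$ coupling errors of Lemma 2. Each of its coordinates therefore has $p$-norm at most $Cqp^2\sqrt L$. As $d^{1/p}\le e$, the expected largest coordinate is at most $e$ times this. Thus
$$\mathbf E\,\Phi(2\sqrt N\,S_2)\le CN^{3/2}qp^2\,T^{1/4}. \tag{4}$$

*The term $S_3$.* By (1) and Hoeffding's lemma,
$$\mathbf E\,\Phi(S_3)\le N\sqrt{2T'\log d}\le CN(qT)^{1/4}\sqrt p. \tag{5}$$

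By subadditivity, $\mathbf E\,\Phi(\sum_tv(a^t))$ is at most the sum of (3), (4) and (5). Some realization is no larger than this expectation, which proves the theorem. $\square$

We derive Lemma 2 by absorbing the summands into a Gaussian vector, $L$ at a time. The next lemma describes one such step and is proved in Appendix A.3.

**Lemma 3.** *Let $(a,G)$ be a log-concave pair, let $K$ be the covariance of $X(a)$, and let $k,L$ be positive integers. There is a joint law of $(W,a^1,\dots,a^L,W')$ with the following properties.*

*(i) $W\sim\mathcal N(0,LI+(k-1)LK)$ and $W'\sim\mathcal N(0,LI+kLK)$.*

*(ii) $W,a^1,\dots,a^L$ are independent, and each $a^l$ is distributed as $a$.*

*(iii) For every unit vector $w$ and every $p\ge2$,*
$$\Big\|\Big\langle w,\ W+\sum_{l=1}^LX(a^l)-W'\Big\rangle\Big\|_p\le C\left(\frac{p\,(1+\log k)}{\sqrt k}+\frac{p^{3/2}}{\sqrt L}\right).$$

*Proof of Lemma 2.* Draw $W_0\sim\mathcal N(0,LI)$. For $k=1,\dots,L$, given everything drawn so far, draw a block of $L$ profiles and a vector $W_k$. Use the conditional law of $(a^1,\dots,a^L,W')$ given $W=W_{k-1}$ in Lemma 3.

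By (i) and induction, $W_{k-1}$, block $k$ and $W_k$ have the joint law of Lemma 3. By (ii), the conditional law of block $k$ does not depend on the past, so all $L^2$ profiles are independent. Take $W=W_L$, whose covariance is $LI+L^2K$. The difference $\sum_tX(a^t)-W_L$ equals $-W_0$ plus the $L$ errors in (iii). Its component along $w$ therefore has $p$-norm at most
$$\sqrt{pL}+C\sum_{k=1}^L\left(\frac{p\,(1+\log k)}{\sqrt k}+\frac{p^{3/2}}{\sqrt L}\right)\le Cp^2\sqrt L.\qquad\square$$

## 5 Proof for Lower Bound

We use a random version of the parity game of [2], together with the following tail estimate. Its proof is in Appendix A.4.

**Lemma 5.** *Let $z_1,\dots,z_k$ be positive integers with sum $T$, and let $\epsilon_1,\dots,\epsilon_k$ be independent uniform signs. For $0<\lambda\le\sqrt T$,*
$$\mathrm{Prob}\Big[\sum_lz_l\epsilon_l\ge T\tanh(\lambda/\sqrt T)\Big]\ge\frac1{50}\,e^{-\lambda^2/2-8\lambda}.$$

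*Proof of Theorem 2.* Choose an integer $b$ with $T^2<2^b\le2T^2$. Independently for each player $m$, draw $y_m$ uniformly from $\mathbb F_2^b\setminus\{0\}$. Then draw $f_m:\mathbb F_2^b\to\{-1,1\}$ uniformly subject to $f_m(s+y_m)=-f_m(s)$ for all $s$. Define
$$s(a)=\sum_{m:\ a_m\text{ odd}}y_m,\qquad c_m(a)=\frac{1+f_m(s(a))}2.$$
Let $F$ send every action to an action of the opposite parity. Then $R^T_m(F)=\sum_tf_m(s(a^t))$.

Fix any sequence $s^1,\dots,s^T\in\mathbb F_2^b$. It has fewer than $T^2/2$ nonzero differences, so $y_m$ avoids all of them with probability at least $1/2$. Given such a $y_m$, the values of $f_m$ at the distinct points of the sequence are independent uniform signs. By Lemma 5, the event
$$\sum_tf_m(s^t)\ge T\tanh(\lambda/\sqrt T) \tag{6}$$
has probability at least $\rho=e^{-\lambda^2/2-8\lambda}/100$.

These events are independent across players. The probability that none occurs is at most $e^{-n\rho}\le(2T)^{-2T}$. There are at most $(2T^2)^T<(2T)^{2T}$ sequences. Hence, for some realization of the game, every sequence $s^1,\dots,s^T$ satisfies (6) for some player. This includes every sequence induced by action profiles. $\square$

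*Proof of Corollary 2.* In both cases $N,T\le n$ for large $n$. The ratio of the second term of Theorem 1 to $\sqrt{T\log n}$ is therefore $O((N^6\log^{10}n/T)^{1/4})$. In case (b) we also have $\log N=o(\log n)$. This proves the upper bounds.

For the lower bounds, use Theorem 2 with $\lambda=\sqrt{\delta\log n}$ in case (a). In case (b), use $\lambda=(1-\eta)\sqrt{2\log n}$ for an arbitrary fixed $\eta\in(0,1)$. The hypothesis on $n$ holds for large $n$. Since $\lambda/\sqrt T\to0$, the resulting bound is $(1-o(1))\lambda\sqrt T$. $\square$

## 6 Conclusion

At long horizons, a fixed game with subexponentially many players cannot reproduce the adversarial lower bound for swap regret. In the range of Corollary 2, the optimal regret of coordinated play has order $\sqrt{T\log n}$, whatever the number of actions.

Two questions remain. The first is whether the error $\sqrt L$ in Lemma 2 can be made polylogarithmic, which would reduce the second term of Theorem 1 to $\tilde O(N^{3/2})$. The second is whether a sequence with the regret of Theorem 1 can be found with polynomially many evaluations of the losses.

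## A Proof of lemmas

### A.1 Preliminaries

**Fact 1** (Sudakov–Fernique inequality [20]). Let $(Y_k)$ and $(Y'_k)$ be finite Gaussian families with $\mathbf EY_k=\mathbf EY'_k$ and $\mathrm{Var}(Y_k-Y_l)\le\mathrm{Var}(Y'_k-Y'_l)$ for all $k,l$. Then $\mathbf E\max_kY_k\le\mathbf E\max_kY'_k$.

**Fact 2** (Gaussian Hölder inequality [7]). Let $Z_1,\dots,Z_q$ be jointly Gaussian, each with law $\mathcal N(0,I_d)$, and with joint covariance $\preceq\kappa I$. For nonnegative measurable $f_k$, we have $\mathbf E\prod_kf_k(Z_k)\le\prod_k\|f_k(Z_k)\|_\kappa$.

**Fact 3** (Caffarelli's contraction theorem [6]). A probability measure with a log-concave density relative to $\mathcal N(0,I_d)$ is the image of $\mathcal N(0,I_d)$ under a $1$-Lipschitz gradient of a convex function.

**Fact 4** (Rosenthal–Pinelis inequality [17]). Let $Y_l$ be independent centered vectors in a Euclidean space with $|Y_l|\le b$. For $p\ge2$, we have $\|\sum_lY_l\|_p\le C\big((p\sum_l\mathbf E|Y_l|^2)^{1/2}+pb\big)$.

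**Fact 5** (Burkholder–Davis–Gundy inequality [4]). Let $B$ be a Brownian motion in $\mathbb R^d$ and $h$ a bounded progressively measurable process. For $p\ge2$, we have $\|\int_0^1\langle h_s,dB_s\rangle\|_p\le C\sqrt p\,\|(\int_0^1|h_s|^2ds)^{1/2}\|_p$. By Minkowski's inequality, the right side is at most $C\sqrt p\,\sup_s\|h_s\|_p$.

### A.2 Proof of Lemma 1

For $u\in\mathbb R^d$, write $|u|_x=\sum_{m,i,j}x_{mi}|u_{mij}|$. We first prove a comparison inequality and then obtain Lemma 1 by duality.

**Lemma 4.** *For every finite family $(u_k,\beta_k)\in\mathbb R^d\times\mathbb R$, and $G\sim\mathcal N(0,I_d)$,*
$$\mathbf E_{a\sim P}\max_k\big[\langle u_k,v(a)\rangle-|u_k|_x-\beta_k\big]\le\mathbf E\max_k\big[\sqrt{\pi N}\,\langle u_k,G\rangle-\beta_k\big].$$

*Proof.* Define $\psi(u),\xi\in\mathbb R^{nN}$ by $\psi(u)_{mi}=\sum_j|u_{mij}|$ and $\xi_{mi}=\mathbf 1[a_m=i]-x_{mi}$. By (1), $\langle u,v(a)\rangle-|u|_x\le\langle\psi(u),\xi\rangle$. The left side is therefore at most $\mathbf Ef(\xi)$, where $f(y)=\max_k[\langle\psi(u_k),y\rangle-\beta_k]$ is convex.

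Let $a'$ be an independent copy of $a$, and put $\delta_m=e_{a_m}-e_{a'_m}\in\mathbb R^N$. Let $g_1,\dots,g_n$ be independent standard Gaussians, independent of $(a,a')$, with signs $\epsilon_m$. Then
$$\mathbf Ef(\xi)\le\mathbf Ef\big((\delta_m)_m\big)=\mathbf Ef\big((\epsilon_m\delta_m)_m\big)\le\mathbf Ef\big(\sqrt{\pi/2}\,(g_m\delta_m)_m\big).$$
Both inequalities are Jensen's. The equality holds because $P$ is a product, so $a_m$ and $a'_m$ can be exchanged separately for each $m$.

Given $(a,a')$, the last argument of $f$ is a centered Gaussian with covariance $\preceq\pi I$. Adding a centered Gaussian with the complementary covariance and using Jensen's inequality gives $\mathbf Ef(\xi)\le\mathbf Ef(\sqrt\pi\,G')$, where $G'\sim\mathcal N(0,I_{nN})$. Finally, $|\psi(u)-\psi(u')|\le\sqrt N\,|u-u'|$ by the Cauchy–Schwarz inequality, and Fact 1 completes the proof. $\square$

*Proof of Lemma 1.* Let $\sigma=2\sqrt N$. For $(u,\beta)=(u_\omega,\beta_\omega)_{\omega\in\Omega}$, consider the continuous convex function
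$$J(u,\beta)=\mathbf E\log\sum_{\omega}e^{\sigma\langle u_\omega,G\rangle-\beta_\omega}-\sum_\omega P(\omega)\big[\langle u_\omega,v(\omega)\rangle-|u_\omega|_x-\beta_\omega\big].$$

We first show that $J$ attains its minimum. Adding a common constant to all $\beta_\omega$ leaves $J$ unchanged, so assume $\sum_\omega P(\omega)\beta_\omega=0$. Write $u_\omega=\bar u+\tilde u_\omega$ with $\sum_\omega P(\omega)\tilde u_\omega=0$, and set
$$\mu=\mathbf E\max_\omega\big[\sigma\langle u_\omega,G\rangle-\beta_\omega\big]=\mathbf E\max_\omega\big[\sigma\langle\tilde u_\omega,G\rangle-\beta_\omega\big].$$
The first term of $J$ is at least $\mu$. Let $\theta=\sqrt\pi/2<1$. By the normalization of $\beta$, the sum subtracted in $J$ is unchanged when $\beta$ is replaced by $\theta\beta$. Lemma 4, applied to the family $(u_\omega,\theta\beta_\omega)$, bounds this sum by $\theta\mu$. Hence
$$J(u,\beta)\ge(1-\theta)\,\mu. \tag{7}$$

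The affine functions $g\mapsto\sigma\langle\tilde u_\omega,g\rangle-\beta_\omega$ average to zero under the positive weights $P(\omega)$. Their maximum is thus nonnegative, and it vanishes almost everywhere only if $(\tilde u,\beta)=0$. Since $\mu$ is continuous and positively homogeneous, (7) shows that $J\ge0$ and that $(\tilde u,\beta)$ is bounded along a minimizing sequence.

It remains to bound $\bar u$. As a function of a single coordinate of $\bar u$, $J$ is convex and bounded below. It is also affine on each side of the interval $[-h,h]$, where $h=\max_\omega|\tilde u_\omega|$. We can therefore move every coordinate of $\bar u$ into $[-h,h]$ without increasing $J$. A minimizer $(u,\beta)$ now exists by compactness.

At this minimizer, define a pair $(a,G)$ by
$$\mathrm{Prob}[a=\omega\mid G=g]=\frac{e^{\sigma\langle u_\omega,g\rangle-\beta_\omega}}{\sum_{\omega'}e^{\sigma\langle u_{\omega'},g\rangle-\beta_{\omega'}}}.$$
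This function is positive and log-concave in $g$. Optimality in $\beta_\omega$ gives $\mathrm{Prob}[a=\omega]=P(\omega)$. Optimality in $u_\omega$ then says that $v(\omega)-\sigma\,\mathbf E[G\mid a=\omega]$ is a subgradient of $|\cdot|_x$ at $u_\omega$. The $(m,i,j)$ coordinate of any such subgradient lies in $[-x_{mi},x_{mi}]$, which proves (2). $\square$

### A.3 Proof of Lemma 3

*Step 1: a representation of $G$.* Given $a=\omega$, the law of $G$ has a log-concave density relative to $\mathcal N(0,I_d)$. Let $\phi_\omega$ be the map provided by Fact 3. Its Jacobian is almost everywhere symmetric and lies between $0$ and $I$.

Take a Brownian motion $B$ independent of $a$. We may realize the pair by setting $G=\phi_a(B_1)$. Itô's formula for the heat extension of $\phi_a$ gives
$$G=X(a)+\int_0^1\Gamma_s\,dB_s,\qquad \Gamma_s=\mathbf E[\nabla\phi_a(B_1)\mid a,B_s],\qquad 0\preceq\Gamma_s\preceq I. \tag{8}$$
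Put $H_s=I-\Gamma_s^2$ and $M_s=\mathbf EH_s$. Both lie between $0$ and $I$. Taking covariances in (8) yields $K=\int_0^1M_s\,ds$.

*Step 2: construction of $W'$.* Take $L$ independent copies of (8), indexed by superscripts $l=1,\dots,L$, and three further independent Brownian motions $B^0,B',B''$. Work in the filtration generated by all these motions, with $a^1,\dots,a^L$ known at time zero. Define
$$U_s=\sum_{l=1}^L\int_0^s\Gamma^l\,dB^l+\int_0^s(kLM)^{1/2}dB^0,\qquad W'=\sum_{l=1}^LX(a^l)+U_1.$$
By (8), $W'$ is the sum of $L$ independent standard Gaussians and an independent $\mathcal N(0,kLK)$ vector. It therefore has the law in (i).

The quadratic covariation of $U$ grows at rate $\sum_l(\Gamma^l_s)^2+kLM_s=A_s^2-\Delta_s$, where
$$A_s=\big(LI+(k-1)LM_s\big)^{1/2},\qquad\Delta_s=\sum_{l=1}^L(H^l_s-M_s).$$
The matrix $A_s$ is deterministic.

*Step 3: construction of $W$.* Define the symmetric matrix
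$$\Psi_s=\int_0^\infty e^{-yA_s}\Delta_s\,e^{-yA_s}\,dy. \tag{9}$$
It satisfies $A_s\Psi_s+\Psi_sA_s=\Delta_s$. Put $D_s=A_s-\Psi_s$. The martingale $\tilde U=U+\int\Psi\,dB'$ then has covariation rate $A_s^2-\Delta_s+\Psi_s^2=D_s^2$.

Let $D_s^+$ be the pseudoinverse of $D_s$ and $\Pi_s$ the orthogonal projection onto its kernel. By Lévy's characterization,
$$\tilde B=\int D^+d\tilde U+\int\Pi\,dB''$$
is a Brownian motion in our filtration. Also $\tilde U=\int D\,d\tilde B$, because $\int\Pi\,d\tilde U$ has zero quadratic variation.

Set $W=\int_0^1A_s\,d\tilde B_s$. Since $A$ is deterministic, $W$ has the law in (i). It is independent of the information at time zero, which proves (ii). Moreover,
$$W+\sum_{l=1}^LX(a^l)-W'=W-U_1=\int_0^1\Psi_s\,d\tilde B_s+\int_0^1\Psi_s\,dB'_s. \tag{10}$$

*Step 4: the error.* Fix $s$ and omit it from the notation. For a deterministic vector $z$, the vector $\Delta z$ is a sum of $L$ independent centered vectors. Each has norm at most $|z|$ and second moment at most $\mathbf E|Hz|^2\le z^\top Mz$. Since $M\preceq I$, we have $kLM\preceq A^2$. Fact 4 therefore gives
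$$\|\Delta z\|_p\le C\big(\sqrt{p/k}\;|Az|+p|z|\big). \tag{11}$$

The spectrum of $A$ lies in $[\sqrt L,\sqrt{kL}]$. For a unit vector $w$, the vector $z=e^{-yA}w$ thus satisfies $|z|\le1$ and $|Az|\le\min\{\sqrt{kL},1/y\}$. Combining (9) and (11),
$$\|\Psi w\|_p\le C\int_0^\infty e^{-y\sqrt L}\Big(\sqrt{p/k}\,\min\{\sqrt{kL},1/y\}+p\Big)dy\le C\Big(\sqrt{p/k}\,\big(2+\tfrac12\log k\big)+\frac p{\sqrt L}\Big).$$
For the last inequality, split the integral of the first summand at $y=1/\sqrt{kL}$ and $y=1/\sqrt L$.

This bound is uniform in $s$. Applying Fact 5 to the component along $w$ of each integral in (10) proves (iii). $\square$

### A.4 Proof of Lemma 5

Put $\tau=\lambda/\sqrt T\le1$ and $\theta=\tanh\tau$. Let $Q$ be the law under which the signs are independent with mean $\theta$. Under $Q$, the variable $Y=\sum_lz_l\epsilon_l-\theta T$ is centered.

Each sign has kurtosis $(1+3\theta^2)/(1-\theta^2)\le7$, so $\mathbf E_QY^4\le7(\mathbf E_QY^2)^2$. Hölder's inequality then gives $(\mathbf E_Q|Y|)^2\ge\mathbf E_QY^2/7$. Since $\mathbf E_Q\max\{Y,0\}=\mathbf E_Q|Y|/2$, the Cauchy–Schwarz inequality yields $Q[Y>0]\ge1/28$.

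By Chebyshev's inequality, $Q[\sum_l\epsilon_l>k\theta+8\sqrt k]\le1/64$. Hence the event
$$\mathcal E=\Big\{Y>0,\ \ \sum_l\epsilon_l\le k\theta+8\sqrt k\Big\}$$
has $Q$-probability at least $1/28-1/64>1/50$.

The function $\tau\tanh\tau-\log\cosh\tau$ vanishes at zero and has derivative at most $\tau$, so it is at most $\tau^2/2$. On $\mathcal E$, the density of the uniform law with respect to $Q$ therefore satisfies
$$(\cosh\tau)^k\,e^{-\tau\sum_l\epsilon_l}\ge e^{-k\tau^2/2-8\tau\sqrt k}\ge e^{-\lambda^2/2-8\lambda},$$
where we used $k\le T$. Integrating over $\mathcal E$ proves the lemma. $\square$
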